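# Exploration in Model-based Reinforcement Learning Needs $d(d+1)/2$ Reward Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-based agent can explore by adding noise to the reward and planning in its fitted model. For the kernelized nonlinear regulator (KNR) with $d$ features, Wang and Li proposed noise that is linear in the features, and so lies in a function space of dimension $d$. We determine how large such a space has to be: the answer is exactly $d(d+1)/2$. For every smaller space of functions of the features, there is an instance with polylogarithmic horizon and signal-to-noise ratio on which the regret over $K$ episodes is at least $K/\mathrm{poly}(d,\log K)$. This holds even if the perturbations are chosen with knowledge of the true dynamics. Quadratic forms, which have dimension $d(d+1)/2$, attain $\tilde{\mathcal O}(\sqrt K)$ regret with one random sign per episode. Drawing the space at random, as with Fourier features or an untrained network, does not lower the threshold for $\sqrt K$ regret: below it, the regret is $\tilde\Omega(K^{3/4})$.

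## 1 Introduction

Model-based reinforcement learning (MBRL) alternates between fitting the dynamics and planning. Its classical regret guarantees optimize jointly over policies and plausible models, which is rarely practical. Reward randomization asks for less, since it calls an ordinary planner once per episode, on the fitted model and a perturbed reward.

Wang and Li (2023) study this approach for the KNR, where the mean of the next state is linear in a known feature $\phi(s,a)\in\mathbb R^d$. Their algorithm PlanEx adds $\phi^\top\xi$ to the reward, with $\xi$ Gaussian, and clips the sum at zero. They also seek general principles for designing reward noise. Linear noise works in linear bandits and linear MDPs. One can vary it by changing the law of $\xi$, or by replacing $\phi$ with a *dictionary* $\psi(\phi)\in\mathbb R^D$ of nonlinear reward features. This leads to the following question.

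*How many reward features are needed before any choice of perturbations can explore efficiently?*

We show that the answer is $d(d+1)/2$, the dimension of the space of covariance matrices. Under random transitions a policy selects a distribution of features, and the planner sees only the mean of $\psi$ under that distribution. With fewer reward features, two distributions can have the same mean although one reveals a direction of the dynamics and the other reveals almost nothing about it.

**Contribution.** Our results concern planning in the least-squares model, with a dictionary that is fixed before the instance.

- Every bounded measurable dictionary with $D<d(d+1)/2$ has nearly linear worst-case regret, however its coefficients are chosen, subject to a quasi-polynomial bound on the perturbations (Theorem 4.2). This includes unclipped linear noise for every $d\ge2$.
- The quadratic dictionary attains $\tilde{\mathcal O}(\sqrt K)$ regret with centered noise, so the threshold is exact (Theorem 4.3).
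- For random dictionaries that are analytic on some open ball, the same threshold governs $\sqrt K$ regret, even though the instance cannot depend on the draw (Theorem 5.2).

**Related Work.** The KNR was studied by Mania et al. (2022) and by Kakade et al. (2020), who obtain $\sqrt K$ regret by optimistic planning. Worst-case guarantees for random perturbations are known for linear bandits (Agrawal and Goyal, 2013), tabular MDPs (Russo, 2019) and linear MDPs (Zanette et al., 2020). Rewards that are linear in a dictionary underlie successor features (Barreto et al., 2017) and random latent exploration (Mahankali et al., 2024), where the dictionary acts on raw observations. The closest lower bound we know is that of Janz et al. (2026), who show that linear ensemble sampling needs at least $d/2$ members. It concerns one algorithm. We know of no earlier lower bound on the dimension of reward perturbations in MBRL.

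The lower bounds are the main contribution. The upper bound combines known ideas: quadratic optimism from linear-quadratic control (Cohen et al., 2019; Bartos et al., 2026), a shared random multiplier (Vaswani et al., 2020; Xiong et al., 2022), and a Hellinger change of measure (Foster et al., 2021). The Borsuk–Ulam theorem is an established source of dimension bounds in approximation and learning (DeVore et al., 1989; Chornomaz et al., 2024). Our instances also use barycentric spanners (Awerbuch and Kleinberg, 2008) and a chain that loses probability at every step, in the spirit of Wang et al. (2021).

## 2 Background

### 2.1 Reinforcement Learning

An episode has $H$ steps and starts at a fixed state $s_1$. The rewards $r_h(s,a)\in[0,1]$ are known. Write $V^\pi$ for the expected total reward of a policy $\pi$, and $V^*$ for its maximum. An agent that plays $\pi^1,\dots,\pi^K$ has regret
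$$R(K)=\sum_{k=1}^K\bigl(V^*-V^{\pi^k}\bigr).$$
For a distribution $\mu$, we write $\mu(f)=\int f\,d\mu$. Throughout, $\mathbb B$ is the unit ball of $\mathbb R^d$ and $N=d(d+1)/2$.

### 2.2 The Online Nonlinear Control Problem

States lie in $\mathbb R^{d_{\mathcal S}}$ and evolve by
$$s_{h+1}=W^*\phi(s_h,a_h)+\epsilon_h,\qquad \epsilon_h\sim\mathcal N(0,\sigma^2I).$$
The Borel feature map $\phi$ is known and $W^*$ is unknown.

**Assumption 2.1 (Normalized Model).** We have $\phi(s,a)\in\mathbb B$, $\|W^*\|_2\le1$ and $\sigma\le1$.

Up to constants, this is the scaling of Wang and Li with the features multiplied by $\sqrt H$. Their regularizer becomes $\lambda=H$, and that of Kakade et al. corresponds to $\lambda=\sigma^2$. We allow every $\lambda\in[\sigma^2,H]$.

### 2.3 Model-based RL for Unknown Transition Dynamics

Let $\phi^j_h$ be the feature played at step $h$ of episode $j$. Before episode $k$, the agent computes
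$$\Lambda_k=\lambda I+\sum_{j<k}\sum_{h}\phi^j_h(\phi^j_h)^\top,\qquad W^k=\Bigl(\sum_{j<k}\sum_h s^j_{h+1}(\phi^j_h)^\top\Bigr)\Lambda_k^{-1}.$$
Its confidence radius, in units of $\sigma^2$, is
$$\beta=2H/\sigma^2+16\bigl(2d_{\mathcal S}+\log(16K)+d\log(1+KH/\sigma^2)\bigr).$$

**Assumption 2.2 (Planning Oracle).** Given bounded rewards and a matrix $W$, an oracle returns a Markov policy that is optimal from $s_1$ in that model.

## 3 Exploration with a Reward Dictionary

A *dictionary of size $D$* is a bounded Borel map $\psi:\mathbb B\to\mathbb R^D$. Its span is $\mathcal F=\{\psi^\top\xi:\xi\in\mathbb R^D\}$. A *scheme* over this dictionary is any procedure of the following form.

> **Algorithm 1: Planning with a Reward Dictionary.** For $k=1,\dots,K$:
> 1. Compute $W^k$ and $\Lambda_k$.
> 2. Choose $f^k_1,\dots,f^k_H\in\mathcal F$.
> 3. Obtain $\pi^k$ from the oracle, with model $W^k$ and rewards $r_h(s,a)+f^k_h(\phi(s,a))$.
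> 4. Execute $\pi^k$ and store the trajectory.

The rule in step 2 may use anything except future transition noise. In particular, it may use the history, fresh randomness and $W^*$ itself. We call a scheme *tame* if, with probability at least $1-1/K$, we have $\|f^k_h\|_\infty\le K^{\log K}$ for all $k$ and $h$. For large $K$, this admits perturbations of any polynomial size.

PlanEx without clipping is a scheme over $\psi(\phi)=\phi$. Our upper bound uses the $N$ monomials $\phi_i\phi_j$ with $i\le j$, and the rule
$$f^k_h(\phi)=\zeta_k\,\eta\,\phi^\top\Lambda_k^{-1}\phi,\qquad \eta=\frac H8\sqrt{\frac{K}{d\log(1+K)}},\tag{3.1}$$
where the $\zeta_k$ are independent uniform signs. This scheme is tame, and its perturbed reward is centered at the true reward.

## 4 Theoretical Analysis

The lower bound rests on two facts.

- A dictionary of size less than $N$ cannot distinguish some informative feature distribution from an uninformative one.
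- The actions leading to the informative distribution can be hidden from the dictionary too, so rewarding those actions directly does not help.

### 4.1 Blind Spots of a Dictionary

**Lemma 4.1 (Blind Spot).** Let $D<N$ and $\delta>0$. For every dictionary of size $D$, there are a unit vector $v$ and distributions $\mu,\nu$ on $\frac14\mathbb B$ such that
$$\mu(\psi)=\nu(\psi),\qquad \mu\Bigl(|v^\top\phi|\ge\frac1{8d}\Bigr)\ge\frac12,\qquad |v^\top\phi|\le\delta\ \text{ on the support of }\nu .$$

The proof is in §A.4. Both distributions are uniform on ellipsoids. We index a family of ellipsoids by the unit sphere of symmetric matrices, so that each antipodal pair has very different widths in some direction. The Borsuk–Ulam theorem then gives a pair with the same mean of $\psi$.

### 4.2 Regret Analysis

**Theorem 4.2 (Lower Bound).** There is an absolute constant $C$ with the following property. Let $d\ge2$, $K\ge8$ and $\Gamma=(d\log K)^C$. There are $H\le\Gamma$ and $\sigma\ge1/\Gamma$, depending only on $d$ and $K$, such that every dictionary of size $D<d(d+1)/2$ has an instance on which
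$$\mathbb E[R(K)]\ge K/\Gamma-1$$
for every tame scheme and every $\lambda\in[\sigma^2,H]$. The instance satisfies Assumption 2.1, and has $d_{\mathcal S}=2$ and at most $N(N+3)$ actions.

**Theorem 4.3 (Upper Bound).** Under Assumptions 2.1 and 2.2, the scheme (3.1) with $\lambda=H$ satisfies
$$\mathbb E[R(K)]\le 3H\beta\sqrt{dK\log(1+K)}+H=\tilde{\mathcal O}\Bigl(H\bigl(d+d_{\mathcal S}+H/\sigma^2\bigr)\sqrt{dK}\Bigr).$$

Both proofs are in §A.5. Fix any $c\in(0,1/2]$. The two theorems show that the smallest dictionary supporting a regret bound $\mathrm{poly}(d,d_{\mathcal S},H,1/\sigma,\log K)\cdot K^{1-c}$ has size exactly $d(d+1)/2$. The dictionary in Theorem 4.2 may depend on $K$, $H$ and $\sigma$. The same proof allows a different dictionary at each step.

**Consequences for PlanEx.** By Theorem 4.2, no distribution of $\xi$ makes unclipped linear noise efficient. The partial optimism argument of Wang and Li uses clipping only through $\max\{t,0\}\ge t$, so it would apply to unclipped noise as well. The conflict comes from one step of that argument. It shows that the noise is large on each fixed trajectory with constant probability, and infers the same for the average over trajectories. But the favorable event depends on the trajectory. If $\phi$ is symmetrically distributed, for example, the average of $\phi^\top\xi$ is zero for every $\xi$. Any polynomial guarantee for PlanEx must therefore come from the clipping, which takes the perturbation outside the linear dictionary.

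## 5 A Generalization to Random Dictionaries

The instance in Theorem 4.2 is fitted to the dictionary. One might hope to avoid it by drawing the dictionary at random.

**Assumption 5.1 (Somewhere Analytic Dictionary).** The dictionary is drawn once, from a law that depends on neither $K$ nor the instance, and is jointly measurable in the draw and in $\phi$. There is an open ball $\Omega\subset\mathbb B$ such that, on an event of positive probability, $\psi$ is real-analytic on $\Omega$.

**Theorem 5.2 (Lower Bound for Random Dictionaries).** Let $d\ge2$ and $D<d(d+1)/2$, and let Assumption 5.1 hold. For all sufficiently large $K$, there is an instance, independent of the draw, on which
$$\mathbb E[R(K)]\ge K^{3/4}/\log^9K$$
for every tame scheme and every $\lambda\in[\sigma^2,H]$. It has $d_{\mathcal S}=2$, $H=\mathcal O(\log K)$, $1/\sigma=\mathcal O(\log^3K)$ and $\mathcal O(1)$ actions. The constants and the threshold for $K$ depend on $d$ and on the law of $\psi$.

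The proof is in §B. The number $N$ arises there for a different reason. An analytic space that contains, for almost every hyperplane in an open family, a nonzero function with a double zero along it must have dimension at least $N$.

**Example 5.3 (Smooth Features).** Random Fourier features, random polynomials and untrained tanh networks satisfy Assumption 5.1 on any ball.

**Example 5.4 (ReLU Features).** A ReLU network is affine near almost every point. By Fubini's theorem, some fixed point has this property almost surely, and a small enough ball around it satisfies Assumption 5.1.

**A Comparison with Bonus-based Approaches.** Our bounds concern the span of all perturbations that an algorithm might use, so they apply equally to deterministic bonuses. The usual bonus $\|\phi\|_{\Lambda^{-1}}$ escapes them because its span, over all $\Lambda$, is infinite-dimensional. They do not cover active clipping, or dictionaries that are refitted to the data or designed for the instance. We do not know whether the exponent $3/4$ in Theorem 5.2 is sharp.

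## A Proof of Main Results

Sections A.1–A.3 give a reduction that serves both lower bounds.

### A.1 Locks, Masks and Parameters

Fix orthonormal $u,v\in\mathbb R^d$. States are pairs $(y,z)$, and $W^*$ has rows $u^\top$ and $v^\top$. Call a matrix $W$ *blind* if its first row is within distance $2\sigma$ of $u^\top$ and its second row has norm at most $2\sigma$.

Given $\theta,g\in(0,1)$ and $\alpha\in(0,1/2)$, set
$$\ell=\lceil\theta^{-1}\log(16K)\rceil,\qquad H=d+\ell+2,\qquad B=K^{\log K},\qquad \tau=(10^3H^2K^2B)^{-1},$$
$$\sigma=\frac{g}{10\sqrt{\log(2/\tau)}},\qquad \delta=\frac{\sigma^2}{2\sqrt{K\beta}},\qquad k_0=\lceil 2d\beta/\alpha^4\rceil .$$
Then $(1-\theta)^\ell\le1/(16K)$, and
$$2\sigma<g/4,\qquad \mathbb P\bigl(|\mathcal N(0,\sigma^2)|>g/4\bigr)\le\tau.\tag{A.1}$$

A *label* is a number $x\in[\alpha,1-\alpha]$. Playing it means playing the feature $xu$, and we write $f[x]=f(xu)$.

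**Definition A.1 (Lock).** A lock consists of finitely many labels, each declared *live* or *dead*, and a random *menu*. The menu is a set of these labels that contains exactly one live label. For every $f\in\mathcal F$, we require the following.

- (L1) With probability at least $\theta$, the menu contains a dead label $x'$ with $f[x']\ge f[x]$, where $x$ is its live label.
- (L2) $\mathbb E\max_{x\in\text{menu}}f[x]\le\max_{x'\text{ dead}}f[x']$.

**Definition A.2 (Mask).** A mask with gap $\Delta\in[1/K,1]$ consists of a *hidden* distribution $\mu$ and finitely many *exit* distributions $\nu_i$ on $\mathbb B$, a reward $r_H:\mathbb R^2\to[0,1]$, and a number $\bar r\in[0,1]$. With $J_W(\phi)=\mathbb E\,r_H(W\phi+\epsilon)$, we require the following.

- (M1) $\mu(f)\le\max_i\nu_i(f)$ for every $f\in\mathcal F$.
- (M2) If $\phi$ is in the support of an exit, then $|v^\top\phi|\le\delta$. Moreover, $|J_W(\phi)-\bar r|\le\tau$ for $W=W^*$ and for every blind $W$.
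- (M3) $\mu(J_{W^*})\ge\bar r+\Delta$, whereas $\mu(J_W)\le\bar r+\Delta/(8H)$ for every blind $W$.

**Proposition A.3 (Reduction).** Suppose we are given a mask, $\ell$ locks and $d+1$ further labels. Suppose that all labels are at least $g$ apart, and at least $g$ away from $u^\top\phi$ for every $\phi$ in the supports of the mask. Then there is an instance, built from these objects alone, with the following property. For every scheme and every $\lambda\in[\sigma^2,H]$, with probability at least $3/4$, either some $\|f^k_h\|_\infty>B$ or
$$R(K)\ge \frac{K\Delta}{32k_0}-1.$$

The claim is trivial if $k_0\ge K$, so assume $k_0<K$. Put $q=1/(16k_0)$ and $\kappa=\Delta/(4H)$.

**The instance.** A state $(y,z)$ *carries* the label $x$ if $|y-x|<g/2$. Its *seed* is the fractional part of $z/(\tau\sigma)$. Every random choice below is a Borel function of the seed that has the stated law when the seed is uniform.

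Assign $d-1$ of the further labels, $x_1,\dots,x_{d-1}$, to steps $1,\dots,d-1$. Assign the other two, one live and one dead, to step $d$. Assign one lock to each of the steps $d+1,\dots,H-2$. Let $e_1,\dots,e_{d-2}$ be an orthonormal basis of $\{u,v\}^\perp$, and let $e_{d-1}=0$.

The state $s_1=(0,0)$ follows the rule of step 1. A state that carries a label of step $h-1$ follows the rule of step $h$. All other states have feature $0$. Thus $\phi$ does not depend on time. The rules are as follows.

- *Calibration, $h<d$.* The feature is $x_hu+\alpha e_h$, whatever the action.
- *Gate, $h=d$.* The live label is played with probability $q$ and the dead label otherwise, whatever the action.
- *Locks, $d<h\le H-2$.* If the state carries a live label, the agent chooses from the random menu. If it carries a dead label, the agent chooses any dead label of this lock.
- *Mask, $h=H-1$.* If the state carries a live label, the feature is drawn from $\mu$. Otherwise, the agent chooses $i$ and the feature is drawn from $\nu_i$.

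At a lock step, playing a dead label of that lock earns $\kappa$. Step $H$ pays $r_H(s_H)$. All other rewards are zero.

By Lemma C.3, the seed computed from the second coordinate of each noise vector can be coupled with an exactly uniform *ideal seed*, failing with probability at most $\tau$. We do this independently for all noise vectors. Call an episode *regular* if all its couplings succeed and all its first noise coordinates have absolute value at most $g/4$. This has probability at least $1-2H\tau$.

In a regular episode, the features up to step $H-2$ are orthogonal to $v$. Each of $s_2,\dots,s_{H-1}$ carries the label of the preceding step and has its ideal seed, and $s_H$ carries no label.

### A.2 Planning in a Blind Model

**Lemma A.4.** Let $W$ be blind, let $f_h\in\mathcal F$ satisfy $\|f_h\|_\infty\le B$, and let $\pi$ be the oracle's policy. At a lock step $h$, almost surely, $\pi$ takes the live label $x$ only if $f_h[x]>f_h[x']$ for every dead $x'$ on the menu. Moreover, $V^*-V^\pi\ge q\Delta/2$.

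*Proof.* Let $\hat V_h$ and $\hat Q_h$ be the optimal value functions of the perturbed model, so that $|\hat V_h|\le2HB$. Every state after $s_1$ has a positive density. Hence $\pi$ is greedy for $\hat Q_h$ at Lebesgue-almost every state.

Let $d\le h\le H-2$. At a state that carries a label of step $h$, the value $\hat V_{h+1}$ depends only on the seed and on whether the label is live. Let $U^{\rm live}_h$ and $U^{\rm dead}_h$ be its averages over a uniform seed. By (A.1) and Lemma C.3, the expected continuation value of playing a label of step $h$ under $W$ differs from the corresponding $U_h$ by at most
$$8HB\tau\le\gamma:=\Delta/(100H).$$
We show by backward induction that
$$U^{\rm live}_h\le U^{\rm dead}_h+\kappa/2+\gamma.\tag{A.2}$$

After any feature of the mask, the next state under $W$ carries no label, except with probability $\tau$. At a state without a label, $\hat V_H=r_H+f_H(0)$. So (M2) and (M3) give
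$$U^{\rm live}_{H-2}\le\mu(f_{H-1})+\bar r+\kappa/2+f_H(0)+2B\tau,$$
$$U^{\rm dead}_{H-2}\ge\max_i\nu_i(f_{H-1})+\bar r-\tau+f_H(0)-2B\tau .$$
With (M1), this proves (A.2) for $h=H-2$.

Now assume (A.2) at a lock step $h$. The $\hat Q_h$-value of a dead label $x'$ is within $\gamma$ of $f_h[x']+\kappa+U^{\rm dead}_h$. That of a live label $x$ is at most $f_h[x]+U^{\rm dead}_h+\kappa/2+2\gamma$. Since $3\gamma<\kappa/2$, the first claim of the lemma holds at step $h$. Furthermore, by (L2),
$$U^{\rm live}_{h-1}\le\mathbb E\max_{x\in\text{menu}}f_h[x]+\kappa+U^{\rm dead}_h+\gamma\le U^{\rm dead}_{h-1}+2\gamma .$$
This completes the induction.

By (L1), with ideal seeds, $\pi$ reaches $\mu$ with probability at most $q(1-\theta)^\ell$. Hence
$$V^\pi\le\ell\kappa+\bar r+\tau+q(1-\theta)^\ell+2H\tau .$$
The total reward is at most $2$, so the policy that always takes the live label gives
$$V^*\ge(1-q)(\ell\kappa+\bar r-\tau)+q(\bar r+\Delta)-4H\tau .$$
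We have $\ell\kappa\le\Delta/4$ and $(1-\theta)^\ell\le\Delta/16$. The difference is therefore at least $\frac{11}{16}q\Delta-8H\tau$. This is at least $q\Delta/2$, because $q\Delta\ge1/(16K^2)$. ∎

### A.3 Estimation Error

*Proof of Proposition A.3.* We show that the fitted model becomes blind and stays blind. Let $t_j=v^\top\phi^j_{H-1}$, and consider five bad events.

1. The bound of Lemma C.1 fails. This has probability at most $1/(16K)$.
2. The martingale $\sum_{j\le k}t_j\mathbf 1\{|t_j|\le\delta\}\,\epsilon^j_{H-1}$ exceeds $6\delta\sigma\sqrt K$ in norm for some $k\le K$. By Kolmogorov's inequality, this has probability at most $1/18$.
3. Some episode is not regular. This has probability at most $2HK\tau$.
4. The ideal seed selects the live gate label in one of the first $k_0$ episodes. This has probability at most $1/16$.
5. In some episode $k$, each of the $\ell$ menus given by the ideal seeds has its live label as the unique maximizer of $f^k_h$. The functions are chosen before those seeds, so this has probability at most $K(1-\theta)^\ell\le1/16$.

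These probabilities sum to less than $1/4$. Suppose that none of the events occurs and that all $\|f^k_h\|_\infty\le B$. We prove by induction that every episode uses an exit and that $W^k$ is blind for $k>k_0$. For $k\le k_0$, the gate forces an exit.

Let $k>k_0$, and let $\Phi$ be the matrix whose rows are the past features. By the induction hypothesis, the only nonzero entries of $\Phi v$ are among the $t_j$, and $|t_j|\le\delta$. Let $\hat w$ be a row of $W^k$ and $w^*$ the corresponding row of $W^*$. Lemma C.1 gives $\|\Phi(\hat w-w^*)\|\le\sigma\sqrt\beta$.

Let $\Pi$ be the projection onto $v^\perp$. The calibration features $\phi_1,\dots,\phi_{d-1}$ satisfy, for every $w$,
$$|u^\top w|\le|\phi_{d-1}^\top w|/\alpha,\qquad |e_h^\top w|\le\bigl(|\phi_h^\top w|+|u^\top w|\bigr)/\alpha .$$
Hence $\|\Pi w\|^2\le 2d\alpha^{-4}\sum_{h<d}(\phi_h^\top w)^2$. Each of these features has been played $k-1\ge k_0$ times, so
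$$\|\Pi(\hat w-w^*)\|^2\le\frac{2d\,\sigma^2\beta}{\alpha^4k_0}\le\sigma^2 .$$

Let $\boldsymbol\epsilon$ collect the past noise of this row. The normal equations give
$$\lambda\,v^\top\hat w=(\Phi v)^\top\boldsymbol\epsilon-(\Phi v)^\top\Phi(\hat w-w^*).$$
Since $\beta\ge36$, the right side has absolute value at most $\delta\sigma\sqrt K(6+\sqrt\beta)\le\sigma^3$. As $\lambda\ge\sigma^2$, we get $|v^\top\hat w|\le\sigma$. Thus $\|\hat w-\Pi w^*\|\le2\sigma$ for both rows, which means that $W^k$ is blind.

By Lemma A.4 and the absence of event 5, episode $k$ uses an exit. This completes the induction. The same lemma gives $R(K)\ge(K-k_0)q\Delta/2$, which proves the proposition. ∎

### A.4 Existence of Blind Spots and Locks

Padding $\psi$ with zeros, we may take $D=N-1$.

*Proof of Lemma 4.1.* Choose $L>0$ with $e^{-2L}\le\delta$, and let $Z$ be uniform on $\mathbb B$. For a symmetric matrix $A$ with $\|A\|_2=1$, let $\mu_A$ be the law of
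$$\tfrac14\exp\bigl(L(A-I)\bigr)Z .$$
This is the uniform distribution on a nondegenerate ellipsoid inside $\frac14\mathbb B$. It is continuous in $A$ in total variation, so $A\mapsto\mu_A(\psi)$ is continuous even if $\psi$ is not.

The symmetric matrices form a space of dimension $N$. Radial projection identifies $\{\|A\|_2=1\}$ with $S^{N-1}$ and preserves antipodes. By Lemma C.4, some $A$ satisfies $\mu_A(\psi)=\mu_{-A}(\psi)$. Replacing $A$ by $-A$ if necessary, there is a unit vector $v$ with $Av=v$. Take $\mu=\mu_A$ and $\nu=\mu_{-A}$.

Under $\nu$, we have $v^\top\phi=e^{-2L}v^\top Z/4$, so $|v^\top\phi|\le\delta$. Under $\mu$, we have $v^\top\phi=v^\top Z/4$. The ball contains the double cone over its central section, so the density of $v^\top Z$ is at most $d/2$. Hence $\mathbb P(|v^\top Z|<1/(2d))\le1/2$. ∎

**Lemma A.5 (Existence of Locks).** Any $N(N+3)$ labels can be made into a lock with $\theta=1/(N(N+1))$.

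*Proof.* Write $\psi[x]=\psi(xu)$ and $\bar\psi[x]=(\psi[x],1)\in\mathbb R^N$. Remove sets of labels $T_1,\dots,T_{N+1}$ in turn. Each $T_i$ indexes a basis of maximal volume, chosen among the remaining vectors $\bar\psi[x]$, for the span of those vectors. Then $1\le|T_i|\le N$, so a set $Y$ of at least $2N$ labels remains.

Fix $x\in Y$ and $i$. By Cramer's rule, $\bar\psi[x]=\sum_{t\in T_i}c_t\bar\psi[t]$ with $|c_t|\le1$. The last coordinate gives $\sum_tc_t=1$. Let $m_i$ be the average of $\psi$ over $T_i$, and let $p=1/(N+1)$. Since $(1-p)/|T_i|+pc_t\ge0$,
$$(1-p)m_i+p\,\psi[x]\in\operatorname{conv}\psi[T_i].\tag{A.3}$$

By Radon's theorem (Lemma C.4), the indices split into disjoint sets $I$ and $I'$, with probability weights on each, such that $\bar m:=\sum_{i\in I}a_im_i=\sum_{i\in I'}a_im_i$. Averaging (A.3) over $I'$ gives
$$(1-p)\bar m+p\,\psi[x]\in\operatorname{conv}\psi\Bigl[\bigcup_{i\in I'}T_i\Bigr]\qquad\text{for all }x\in Y.\tag{A.4}$$

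Next, form $N$ disjoint pairs $(x_j,x_j')$ in $Y$. The differences $\psi[x_j]-\psi[x'_j]$ lie in $\mathbb R^{N-1}$, so they are linearly dependent. After swapping within pairs, a nontrivial nonnegative combination of them vanishes. Therefore every $f\in\mathcal F$ has some $j$ with $f[x_j']\ge f[x_j]$.

Declare the $x_j$ and the labels in $\bigcup_{i\in I}T_i$ live, and all others dead. With probability $p$, the menu is a uniformly chosen pair. Otherwise, it is a single uniform label of $T_i$, where $i\in I$ is drawn with weights $a_i$. Then (L1) holds with $\theta=p/N$. For $f=\psi^\top\xi$, the expected maximum over the menu is at most $(1-p)\bar m^\top\xi+p\max_{x\in Y}f[x]$. So (A.4) gives (L2). ∎

### A.5 Regret Analysis

*Proof of Theorem 4.2.* Take $\theta=1/(N(N+1))$ and $\alpha=1/4$. We need $n=d+1+\ell N(N+3)$ labels, which we place in $[1/2,3/4]$ with spacing $g=1/(8n)$. The parameters of §A.1 now depend only on $d$ and $K$. Each of $H$, $1/\sigma$ and $k_0$ is bounded by a fixed power of $d\log K$.

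Lemma 4.1 gives $v$, $\mu$ and a single exit $\nu$. Choose a unit vector $u\perp v$, and build the locks along $u$ by Lemma A.5. Features of the mask have $|u^\top\phi|\le1/4$, so they are separated from the labels.

Let $r_H(y,z)=\mathbf 1\{|z|\ge1/(16d)\}$, $\bar r=0$ and $\Delta=1/4$. Condition (M1) holds with equality. Under a blind model, and under $W^*$ at the exit, the mean of $z$ is at most $2\sigma$ in absolute value. Since $g/2\le1/(16d)$, (A.1) gives $J_W\le\tau$ in these cases. It also gives $\mu(J_{W^*})\ge(1-\tau)/2$. So (M2) and (M3) hold.

Proposition A.3 and tameness give $R(K)\ge K/(128k_0)-1$ with probability at least $3/4-1/K\ge1/2$. As $R(K)\ge0$, the theorem follows. ∎

*Proof of Theorem 4.3.* Fix $k$ and a history at which the bound of Lemma C.1 holds. For a trajectory, let $X=\sum_h\phi_h^\top\Lambda_k^{-1}\phi_h$. Since $\lambda=H$, we have $X\in[0,1]$.

Let $P^\pi$ and $\hat P^\pi$ be the trajectory laws under $W^*$ and $W^k$, and let $b(\pi)$ and $\hat b(\pi)$ be the corresponding means of $X$. Let $\hat V^\pi$ be the unperturbed value under $W^k$. The chain rule for Gaussian transitions gives
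$$\mathrm{KL}(\hat P^\pi\|P^\pi)\le\beta\hat b(\pi)/2,\qquad \mathrm{KL}(P^\pi\|\hat P^\pi)\le\beta b(\pi)/2 .$$
Put $c=H^2\beta/(16\eta)$. By Pinsker's inequality,
$$|V^\pi-\hat V^\pi|\le\tfrac H2\sqrt{\beta\hat b(\pi)}\le\eta\hat b(\pi)+c .$$

Let $\pi_\pm$ be the oracle's maximizers of $\hat V^\pi\pm\eta\hat b(\pi)$. Then $V^*\le\hat V^{\pi_+}+\eta\hat b(\pi_+)+c$. For either sign,
$$V^{\pi_\pm}\ge\hat V^{\pi_\pm}-\eta\hat b(\pi_\pm)-c\ge\hat V^{\pi_+}-\eta\hat b(\pi_+)-c .$$
So the regret of episode $k$ is at most $2\eta\hat b(\pi_+)+2c$.

To pass to the true model, use the triangle inequality in $L^2$, the bound $X\le1$, and $\int(\sqrt{dP}-\sqrt{d\hat P})^2\le\mathrm{KL}(P\|\hat P)$. They give $\sqrt{\hat b}\le\sqrt b+\sqrt{\beta b/2}$, and hence $\hat b\le2\beta b$.

The policy $\pi_+$ is played with probability $1/2$. So $b(\pi_+)$ is at most twice the conditional mean of the realized $X$ in episode $k$. Summing over $k$ with Lemma C.2, and adding the contribution of the event that Lemma C.1 fails, we obtain
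$$\mathbb E[R(K)]\le16\eta\beta d\log(1+K)+\frac{H^2\beta K}{8\eta}+H .$$
Substituting $\eta$ from (3.1) finishes the proof. ∎

## B Proof of the Result in §5

### B.1 Double Zeros along Hyperplanes

Rotate so that the center of $\Omega$ has last coordinate zero. Choose a small closed ball $\Omega_0\subset\mathbb R^{d-1}$, and an open ball $\mathcal U\subset\mathbb R^{d-1}$ around zero, such that $(x,a^\top x)\in\Omega$ for all $x\in\Omega_0$ and $a\in\mathcal U$. Each $a$ indexes the hyperplane $\{(x,a^\top x)\}$ through the origin.

**Lemma B.1.** Let $\mathcal G$ be a space of real-analytic functions on $\Omega$ with $\dim\mathcal G<N$. For almost every $a\in\mathcal U$, no nonzero $f\in\mathcal G$ vanishes together with its gradient on the part of hyperplane $a$ that lies in $\Omega$.

*Proof.* Let $\mathcal K_p(a)$ be the set of $f\in\mathcal G$ with $\partial_d^jf(x,a^\top x)=0$ for all $x\in\Omega_0$ and all $j<p$. It is the kernel of the quadratic form
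$$f\mapsto\sum_{j<p}\int_{\Omega_0}\bigl(\partial_d^jf(x,a^\top x)\bigr)^2dx,$$
whose matrix is analytic in $a$. So $\dim\mathcal K_p(a)$ equals its minimum value $n_p$ outside a closed null set. By analyticity and finite dimension, $n_p=0$ for large $p$. It suffices to show that $n_2=0$.

Suppose not, and let $p\ge2$ be the largest index with $n_p>0$. Choose $a_0$ at which both $n_p$ and $n_{p+1}=0$ are attained. The rank is constant near $a_0$, so there is a smooth family $f_a\in\mathcal K_p(a)$ with $f_{a_0}\ne0$. Taylor's formula gives
$$f_a(x,y)=(y-a^\top x)^p\chi(a,x,y)$$
with $\chi$ smooth. The function $\chi_0(x)=\chi(a_0,x,a_0^\top x)$ is not identically zero, because $\mathcal K_{p+1}(a_0)=\{0\}$.

Consider the derivatives $\partial_a^{\mathbf i}f_a$ at $a_0$, for multi-indices with $|\mathbf i|\le2$. They belong to $\mathcal G$, and their number is $1+(d-1)+d(d-1)/2=N$. With $t=y-a_0^\top x$, they have the form
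$$(-1)^{|\mathbf i|}\frac{p!}{(p-|\mathbf i|)!}\,x^{\mathbf i}\chi_0(x)\,t^{p-|\mathbf i|}+\mathcal O\bigl(|t|^{p-|\mathbf i|+1}\bigr).$$
In a nontrivial linear combination of them, let $j$ be the largest order that appears. The coefficient of $t^{p-j}$ is $\chi_0$ times a nonzero polynomial, so it is not identically zero. The $N$ derivatives are thus linearly independent, which contradicts $\dim\mathcal G<N$. ∎

### B.2 Regret Analysis

*Proof of Theorem 5.2.* Conditions (L1), (L2) and (M1) are unchanged when a constant is added to $f$. So we normalize $f(0)=0$ and let $\mathcal G$ be the space of restrictions to $\Omega$. By Lemma B.1 and Fubini's theorem, there is a fixed unit vector $v$ such that, with positive probability, $\psi$ is analytic on $\Omega$ and the conclusion of that lemma holds for $v^\perp$.

**Choices that do not depend on $K$.** Take a nonzero point of $v^\perp\cap\Omega$, and let $u$ be its direction. Choose a small closed ball $\Omega'\subset\Omega$ around that point, on which $u^\top\phi>0$. Choose a nondegenerate compact interval $I\subset(0,1)$ with $Iu\subset\Omega$ that is disjoint from $u^\top\Omega'$. Fix $\alpha$ with $I\subset[\alpha,1-\alpha]$.

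Let $p_1,p_2,\dots$ be dense in $v^\perp\cap\operatorname{int}\Omega'$, with distinct values $u^\top p_i$. Let $t_1,t_2,\dots$ be distinct and dense in the interior of $I$. For $f\in\mathcal G$, put
$$a=\max_{i\le m}|f(p_i)|,\qquad b=\max_{i\le m}|\partial_vf(p_i)|,\qquad \omega=\max_{i\le m}f[t_i]-\min_{i\le m}f[t_i].$$
Consider a draw in the event above. For large $m$, $a$ is a norm on the restrictions to $v^\perp\cap\Omega$, and $a+b$ is a norm on $\mathcal G$. Also, $\omega$ is a norm on the restrictions to $Iu$, modulo constants. By equivalence of norms and Cauchy's estimates, there is $C\ge1$ such that every $f\in\mathcal G$ satisfies the following.

- (i) $|\partial_uf|\le Ca$ on $v^\perp\cap\Omega'$.
- (ii) On $\Omega'$, every derivative of order $n\ge1$ along unit vectors is at most $C^nn!\,(a+b)$ in absolute value.
- (iii) The map $x\mapsto f[x]$ is $C\omega$-Lipschitz on $I$.

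By countable additivity, one pair of integers $m,C\ge2$ works on an event $\mathcal E$ of positive probability. We now build locks and a mask that are valid for every draw in $\mathcal E$. From here on, $K$ is sufficiently large.

Take $\theta=1/m^2$ and $g=\log^{-2}K$. Then $H=\Theta(\log K)$ and $\sigma=\Theta(\log^{-3}K)$, and both $\beta$ and $k_0$ are $\Theta(\log^7K)$.

**Locks.** For each $i\le m$, give each lock a live label $x_i$ and a dead label $x_i'$ in $I$, both within $1/(2Cm^2)$ of $t_i$. We need only $\mathcal O(\log K)$ labels in total, so all of them, including the $d+1$ further labels, fit in $I$ with spacing $g$. The menu is $\{x_i,x'_{i'}\}$, with $i$ and $i'$ independent and uniform.

By (iii), the value of $f$ at each such label is within $\omega/(2m^2)$ of its value at the corresponding $t_i$. With probability at least $1/m^2$, the index $i$ minimizes $f[t_i]$ and $i'$ maximizes it. This gives (L1). With probability at least $1/m^2$, both indices minimize it. Hence
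$$\mathbb E\max_{x\in\text{menu}}f[x]\le\max_if[t_i]-\frac{\omega}{2m^2}\le\max_if[x_i'],$$
which is (L2).

**Mask.** Let $j=\lceil\log_2K\rceil$ and $\rho=\sqrt{\delta/(16mC^2)}$. Then $\delta\le\rho$ and $C(j+1)g\le1/(4m)$. The exits are the point masses at $0$ and at $p_i\pm\delta v$, for $i\le m$. The hidden feature is $0$ with probability $1/2$. Otherwise it is
$$p_{i,n}=p_i+(n+1)g\,u+(-1)^n\rho\,v,$$
where $i$ is uniform on $\{1,\dots,m\}$ and, independently, $n\sim\mathrm{Binomial}(j,1/2)$. All the nonzero points lie in $\Omega'$, so the mask is separated from the labels.

To prove (M1), expand $f(p_{i,n})$ in the direction $v$ and average over $n$.

- By (i), the constant term is at most $f(p_i)+a/(4m)$.
- The linear term is, up to sign, $\rho2^{-j}$ times a $j$-th finite difference of $\partial_vf$ with step $g$. By (ii), it is at most $\rho(g/2)^jC^{j+1}(j+1)!\,(a+b)\le\rho C2^{-j}(a+b)\le\rho^2(a+b)$.
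- By (ii), the remainder is at most $C^2\rho^2(a+b)$.

Therefore
$$\mu(f)\le\frac1{2m}\sum_if(p_i)+\frac a{8m}+C^2\rho^2(a+b).$$

Let $S=\max\{0,\max_i(f(p_i)+\delta|\partial_vf(p_i)|)\}$. By (ii), the best exit has value at least $S-C^2\rho^2(a+b)$. Every term $S-f(p_i)$ is nonnegative, and $2S-f(p_i)$ is at least both $|f(p_i)|$ and $\delta|\partial_vf(p_i)|$. It follows that
$$S-\frac1{2m}\sum_if(p_i)=\frac S2+\frac1{2m}\sum_i\bigl(S-f(p_i)\bigr)\ge\frac{\max\{a,\delta b\}}{2m}\ge\frac{a+\delta b}{4m}.$$
So the best exit exceeds $\mu(f)$ by at least $\bigl(\delta/(8m)-2C^2\rho^2\bigr)(a+b)=0$. This proves (M1).

**Final reward.** The numbers $u^\top p_{i,n}$, $u^\top p_i$ and $0$ are at least $g$ apart. Define
$$r_H(y,z)=\tfrac12+\tfrac12(-1)^n\sin(z/\sigma)\qquad\text{if }|y-u^\top p_{i,n}|<g/2,$$
and let $r_H=1/2$ elsewhere. With $\bar r=1/2$, (A.1) gives (M2).

Let $W$ be blind or equal to $W^*$, with second row $w^\top$. Up to an error of at most $\tau$,
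$$\mu(J_W)=\tfrac12+\tfrac14e^{-1/2}\,\mathbb E\bigl[(-1)^n\sin(w^\top p_{i,n}/\sigma)\bigr].$$
For $w=v$, the expectation equals $\sin(\rho/\sigma)$. Since $\rho/\sigma\to0$, we get $\mu(J_{W^*})\ge\frac12+\Delta$ with
$$\Delta=\frac{\rho}{10\sigma}=\Theta\bigl((K\beta)^{-1/4}\bigr).$$

For a blind $W$, we have $\|w\|\le2\sigma$. Dropping the term $(-1)^n\rho v$ then changes the expectation by at most $2\rho$. What remains is at most $g^j\le1/K$, because $|\mathbb E(-1)^ne^{\mathrm inx}|=|\sin(x/2)|^j$ and here $x=g\,w^\top u/\sigma$ satisfies $|x|\le2g$. Thus $\mu(J_W)\le\frac12+\rho$. Since $\sigma H\to0$, we have $\rho\le\Delta/(8H)$, and (M3) holds.

The instance of Proposition A.3 is built from these objects and does not depend on the draw. With probability at least $\frac34\mathbb P(\mathcal E)-1/K$, its regret is at least
$$\frac{K\Delta}{32k_0}-1=\Theta\bigl(K^{3/4}\log^{-35/4}K\bigr).$$
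The theorem follows for large $K$. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Confidence Set; Abbasi-Yadkori et al., 2011; Kakade et al., 2020).** Under Assumption 2.1, and for $\lambda\in[\sigma^2,H]$, with probability at least $1-1/(16K)$,
$$\|(W^k-W^*)\Lambda_k^{1/2}\|_2^2\le\sigma^2\beta\qquad\text{for all }k\le K.$$

*Proof.* Write $(W^k-W^*)\Lambda_k^{1/2}=M_k\Lambda_k^{-1/2}-\lambda W^*\Lambda_k^{-1/2}$, where $M_k=\sum_{j<k}\sum_h\epsilon_h^j(\phi_h^j)^\top$. The second term has squared norm at most $\lambda$. For a fixed unit vector $w$, Theorem 1 of Abbasi-Yadkori et al. states that, with probability at least $1-\delta'$, for all $k$,
$$\|\Lambda_k^{-1/2}M_k^\top w\|^2\le2\sigma^2\log\bigl(\det(\Lambda_k/\lambda)^{1/2}/\delta'\bigr).$$
Apply this on a $1/2$-net of the sphere with at most $5^{d_{\mathcal S}}$ points, taking $\delta'=5^{-d_{\mathcal S}}/(16K)$. The operator norm is at most twice the maximum over the net. Finally, use $\det(\Lambda_k/\lambda)\le(1+KH/\lambda)^d$ and $(x+y)^2\le2x^2+2y^2$. ∎

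**Lemma C.2 (Elliptical Potential; Kakade et al., 2020).** Let $\lambda=H$ and $X_k=\sum_h(\phi^k_h)^\top\Lambda_k^{-1}\phi^k_h$. Then $\sum_{k\le K}X_k\le2d\log(1+K)$.

*Proof.* We have $X_k\le1$, so $X_k\le2\log(1+X_k)\le2\log(\det\Lambda_{k+1}/\det\Lambda_k)$. Sum over $k$ and use $\Lambda_{K+1}\preceq H(1+K)I$. ∎

**Lemma C.3 (Seeds).** If $z\sim\mathcal N(z_0,\sigma^2)$, then for every $z_0$ the fractional part of $z/(\tau\sigma)$ is within $\tau$ of uniform in total variation.

*Proof.* At each point, its density is a Riemann sum with mesh $\tau\sigma$ for the integral of the Gaussian density. That density has variation at most $1/\sigma$, so the sum is within $\tau$ of one. ∎

**Lemma C.4 (Borsuk–Ulam and Radon; see Matoušek, 2003).** Every continuous map $S^{n}\to\mathbb R^{n}$ takes the same value at some pair of antipodal points. Any $n+2$ points of $\mathbb R^n$, repetitions allowed, can be split into two nonempty groups whose convex hulls meet.
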